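\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vzeta}{\bm{\zeta}}
\newcommand{\vzero}{\bm{0}}
\newcommand{\err}{\bm{\Delta}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mPhi}{\bm{\Phi}}

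\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Recovery Guarantees for Corrupted Non-Linear Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Cui and Liu bounded the error of a constrained Lasso that estimates a structured signal and a structured corruption from non-linear Gaussian measurements. Their argument rests on an extended matrix deviation inequality and on Talagrand's majorizing measure theorem. We derive both of their theorems, in a slightly stronger form, from one estimate for the back-projection of a single vector. The only result quoted without proof is Gaussian concentration.
\end{abstract}

\section{Introduction}

A structured signal $\vx^\star\in\R^n$ can be estimated from few measurements even when they pass through an unknown non-linearity. Plan and Vershynin \cite{PV} showed that, for Gaussian measurements, the constrained Lasso then recovers a multiple of the signal. Sun, Cui and Liu \cite{SCL} added a structured corruption $\vv^\star\in\R^m$ to this model:
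\begin{equation}\label{eq:model}
y_i=f_i(\ip{\mPhi_i}{\vx^\star})+\sqrt m\,v_i^\star,\qquad i=1,\dots,m.
\end{equation}
Here $\mPhi_i^T$ is the $i$th row of $\mPhi\in\R^{m\times n}$. Given a set $\TT\subset\R^n\times\R^m$ describing the two structures, they analyzed the $\TT$-Lasso
\begin{equation}\label{eq:lasso}
\min_{\vx,\vv}\ \|\vy-\mPhi\vx-\sqrt m\,\vv\|_2\quad\text{s.t. }(\vx,\vv)\in\TT.
\end{equation}
We keep their assumptions throughout:
\begin{itemize}
\item Measurements: the entries of $\mPhi$ are independent standard normal variables.
\item Signal: $\vx^\star$ and $\vv^\star$ are fixed, and $\|\vx^\star\|_2=1$.
\item Non-linearity: the $f_i$ are independent copies of a possibly random function $f$, independent of $\mPhi$. Each $\bar y_i=f_i(\ip{\mPhi_i}{\vx^\star})$ has mean zero and sub-Gaussian norm $\psi\in(0,\infty)$.
\end{itemize}

An error bound for \eqref{eq:lasso} needs a lower bound on the restricted singular value of
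\[
\mA:=[\mPhi,\ \sqrt m\,\mI_m]
\]
and an upper bound on the noise created by $f$. In \cite{SCL} these are separate tasks. The first is settled by the extended matrix deviation inequality of Chen and Liu \cite{CL}, which builds on \cite{LMPV} and depends on the majorizing measure theorem \cite{Tal}. The second uses that theorem again. For linear measurements, Foygel and Mackey \cite{FM} had obtained a lower bound of the same kind by Gaussian comparison in the manner of Gordon \cite{Gordon}.

The point of this paper is that the noise bound already contains the lower bound. For a fixed unit vector $\vu_0$, the vector $\mA\vu_0$ is itself an observation of the form \eqref{eq:model}, with a linear $f$. The estimate that controls the noise therefore also gives $\ip{\mA\vu_0}{\vu'}\approx m\ip{\vu_0}{\vu}$ with $\vu'=\mA\vu$, simultaneously for all feasible directions $\vu$. Hence $\|\mA\vu\|_2$ is large whenever $\vu$ is well correlated with $\vu_0$, and a union bound over one coarse net of vectors $\vu_0$ finishes the proof. We need no chaining, no matrix deviation inequality, and no comparison theorem of Slepian or Gordon type.

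\section{Preliminaries}

Put $d=n+m$. We write $\Sph^{k-1}$ and $\Ball_2^k$ for the Euclidean unit sphere and ball of $\R^k$. The symbol $g$ stands for a standard normal variable, and $\vg$ for a standard normal vector of the appropriate dimension.

\subsection{Convex Geometry}

The \emph{tangent cone} of $\TT$ at $\vw$ is $\DD(\TT,\vw)=\bigcup_{\lambda\ge0}\lambda(\TT-\vw)$. A set $\KK\subset\R^d$ is \emph{star shaped} if $\lambda\KK\subset\KK$ for all $\lambda\in[0,1]$. Its \emph{Gaussian complexity} and \emph{local Gaussian width} are
\[
\gamma(\KK)=\E\sup_{\vu\in\KK}|\ip{\vg}{\vu}|,\quad
\omega_t(\KK)=\E\sup_{\vu\in\KK\cap t\Ball_2^d}\ip{\vg}{\vu}.
\]
If $\vzero\in\KK$, the suprema of $\ip{\vg}{\vu}$ and $\ip{-\vg}{\vu}$ over $\KK\cap t\Ball_2^d$ are non-negative, so their sum dominates their maximum. Thus
\begin{equation}\label{eq:width}
\gamma(\KK\cap t\Sph^{d-1})\le2\omega_t(\KK).
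\end{equation}

A non-empty set $\UU\subset\Sph^{d-1}$ defines the seminorm
\[
\|\vw\|_\UU:=\sup_{\vu\in\UU}|\ip{\vw}{\vu}|\le\|\vw\|_2,
\]
and $\gamma(\UU)=\E\|\vg\|_\UU\ge\E|g|=\sqrt{2/\pi}$.

\subsection{High-Dimensional Probability}

The \emph{sub-Gaussian norm} of a random variable $X$ is
\[
\|X\|_{\psi_2}=\inf\{\tau>0:\E e^{X^2/\tau^2}\le2\}.
\]
So $\|X\|_{\psi_2}\le2$ means that $\E e^{X^2/4}\le2$. This holds for $X=g$, since $\E e^{g^2/4}=\sqrt2$.

\subsection{A Useful Tool}

We quote one textbook inequality, which is also among the tools of \cite{SCL}.

\begin{fact}[Gaussian concentration, {\cite[Theorem 5.5]{BLM}}]\label{fact:conc}
If $F:\R^k\to\R$ is $1$-Lipschitz for the Euclidean norm, then for all $\lambda\in\R$,
\[
\E e^{\lambda F(\vg)}\le\exp\big(\lambda\E F(\vg)+\lambda^2/2\big).
\]
\end{fact}

\section{Main Results}

The non-linearity enters through three numbers, the first two of which come from \cite{PV}:
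\begin{gather*}
\mu=\E[f(g)g],\qquad\sigma^2=\E(f(g)-\mu g)^2,\\
\kappa=\|f(g)-\mu g\|_{\psi_2}.
\end{gather*}
As in \cite{SCL}, we assume that $(\mu\vx^\star,\vv^\star)\in\TT$. The error of a solution $(\hat\vx,\hat\vv)$ of \eqref{eq:lasso} is
\[
\err:=(\hat\vx-\mu\vx^\star,\ \hat\vv-\vv^\star)\in\R^d.
\]
The next two statements are the main results of \cite{SCL}. In both, $C$ and $c$ are positive absolute constants, $s\in(0,\sqrt m]$ is arbitrary, and
\[
p_s:=2\exp\big(-cs^2\sigma^4/(\psi+\mu)^4\big).
\]

\begin{theorem}[{\cite[Theorem 1]{SCL}}]\label{thm:cone}
Write $\DD=\DD(\TT,(\mu\vx^\star,\vv^\star))$, and let $m\ge C\omega_1(\DD)^2$. Outside an event of probability at most $p_s+\exp(-\gamma(\DD\cap\Sph^{d-1})^2)$,
\[
\|\err\|_2\le\frac{C}{\sqrt m}\big(\omega_1(\DD)(\sigma+\psi+\mu)+s\sigma\big).
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 2]{SCL}}]\label{thm:star}
Let $\KK=\TT-(\mu\vx^\star,\vv^\star)$ be star shaped, let $t>0$, and let $m\ge C\omega_t(\KK)^2/t^2$. Outside an event of probability at most $p_s+\exp(-\gamma(\KK\cap t\Sph^{d-1})^2/t^2)$,
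\[
\|\err\|_2\le t+\frac{C}{\sqrt m}\Big(\frac{\omega_t(\KK)(\sigma+\psi+\mu)}{t}+s\sigma\Big).
\]
\end{theorem}

We obtain both from one statement about an arbitrary set of error directions. The constant $C_0=23040$ in it has not been optimized.

\begin{theorem}\label{thm:main}
Fix a non-empty set $\UU\subset\Sph^{d-1}$ and a number $r\ge\gamma(\UU)$, and let $\sqrt m\ge C_0r$. With probability at least $1-e^{-r^2}$, every solution of \eqref{eq:lasso} with $\err\ne\vzero$ and $\err/\|\err\|_2\in\UU$ satisfies
\[
\|\err\|_2\le C_0\,\kappa r/\sqrt m.
\]
\end{theorem}

\begin{remark}[Relation to results in \cite{SCL}]
The deduction in Section~\ref{sec:deduce} shows that Theorems~\ref{thm:cone} and~\ref{thm:star} remain true when $s\sigma$ and $p_s$ are both deleted. The parameter $s$ is therefore unnecessary.
\end{remark}

\begin{remark}[Relation to corrupted sensing]
For linear measurements $\kappa=0$, and Theorem~\ref{thm:main} with $\UU=\DD\cap\Sph^{d-1}$ gives exact recovery, as in \cite{FM,CL}. Those papers contain more than is needed here: \cite{FM} has much better constants, and \cite{CL} allows sub-Gaussian rows.
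\end{remark}

\begin{remark}[Relation to earlier methods]
The ingredients below are known. The reduction in Step~1 and the splitting of $\mPhi$ along the signal follow \cite{PV,PVY,SCL}, and back-projection is the subject of \cite{PVY}. Lemma~\ref{lem:net} uses Talagrand's translation argument for the dual Sudakov inequality \cite[Section 3.3]{LT}. Nets at a single scale appear in the low $M^*$ estimate of Pajor and Tomczak-Jaegermann \cite{PTJ}. The convex comparison in Lemma~\ref{lem:tail} is classical (compare \cite[Lemma 4.6]{LT}); Davis and Power \cite{DP} give its sharp constant and its coordinatewise extension. The much deeper version for dependent coordinates \cite{vH} is not needed. Our contribution is to arrange these ingredients so that Lemma~\ref{lem:back} does both halves of the analysis.
\end{remark}

\section{Proofs of Main Results}

In the lemmas, $\UU\subset\Sph^{d-1}$ is a fixed non-empty set and $\gamma=\gamma(\UU)$. The first lemma says that $\mA^T/m$ approximately inverts a single observation vector, if the error is measured by $\|\cdot\|_\UU$.

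\begin{lemma}[Back-projection]\label{lem:back}
Fix $\vx\in\Sph^{n-1}$ and $\vb\in\Ball_2^m$. Put $\vxi=\mPhi\vx$ and $\zeta_i=q_i(\xi_i)$, where the functions $q_i$ are i.i.d.\ and independent of $\mPhi$. Suppose that $\E\zeta_i=0$ and $\|\zeta_i\|_{\psi_2}\le2$, and let $\nu=\E\xi_i\zeta_i$. If $\gamma\le r\le\sqrt m$, then with probability at least $1-6e^{-r^2}$,
\[
\Big\|\frac1m\mA^T(\vzeta+\sqrt m\,\vb)-(\nu\vx,\vb)\Big\|_\UU\le\frac{160\,r}{\sqrt m}.
\]
\end{lemma}

The proof is in the Appendix. The second lemma supplies the vectors to which the first will be applied.

\begin{lemma}[A coarse net]\label{lem:net}
There is a set $\UU_0\subset\UU$ of at most $2e^{128\gamma^2}$ points such that every $\vu\in\UU$ satisfies $\ip{\vu}{\vu_0}\ge3/4$ for some $\vu_0\in\UU_0$.
\end{lemma}

\begin{proof}
The set $\BB=\{\vw:\|\vw\|_\UU\le2\gamma\}$ is symmetric, and $\Prob\{\vg\in\BB\}\ge1/2$ by Markov's inequality. So for every $\vw\in\R^d$,
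\begin{align*}
\Prob\{\vg\in\BB+\vw\}&=e^{-\|\vw\|_2^2/2}\,\E\big[\mathbf 1_\BB(\vg)\cosh\ip{\vg}{\vw}\big]\\
&\ge\tfrac12e^{-\|\vw\|_2^2/2}.
\end{align*}
Let $\vu_1,\dots,\vu_N\in\UU$ have pairwise inner products below $3/4$. Then $\|\vu_i-\vu_j\|_\UU\ge\ip{\vu_i-\vu_j}{\vu_i}>1/4$ for $i\ne j$, so the sets $\BB+16\gamma\vu_i$ are disjoint. Each has Gaussian measure at least $\frac12e^{-128\gamma^2}$, whence $N\le2e^{128\gamma^2}$. Take for $\UU_0$ such a family with $N$ maximal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $\epsilon=1920\,r/\sqrt m$, so that $\epsilon\le1/12$.

\textbf{Step 1: Problem reduction.} Let $\vz=\bar\vy-\mu\mPhi\vx^\star$. Its coordinates are centered, have sub-Gaussian norm $\kappa$, and satisfy $\E z_i\ip{\mPhi_i}{\vx^\star}=0$ by the choice of $\mu$. The feasible point $(\mu\vx^\star,\vv^\star)$ has residual $\vz$, so any solution obeys $\|\vz-\mA\err\|_2\le\|\vz\|_2$. Equivalently,
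\begin{equation}\label{eq:basic}
\|\mA\err\|_2^2\le2\ip{\mA^T\vz}{\err}.
\end{equation}

\textbf{Step 2: A union bound.} We apply Lemma~\ref{lem:back} with $12r$ in place of $r$. The choice $\vx=\vx^\star$, $\vb=\vzero$, $\vzeta=2\vz/\kappa$ has $\nu=0$ and gives
\begin{equation}\label{eq:noise}
\|m^{-1}\mA^T\vz\|_\UU\le\kappa\epsilon/2.
\end{equation}
(If $\kappa=0$, then $\vz=\vzero$ almost surely and \eqref{eq:noise} is trivial.) Next write each $\vu_0\in\UU_0$ as $(\alpha\vx,\vb)$ with $\vx\in\Sph^{n-1}$ and $\alpha\in[0,1]$. The choice $\vzeta=\alpha\mPhi\vx$ has $\nu=\alpha$ and $\vzeta+\sqrt m\,\vb=\mA\vu_0$, and gives
\begin{equation}\label{eq:netpoint}
\|m^{-1}\mA^T\mA\vu_0-\vu_0\|_\UU\le\epsilon.
\end{equation}
Since $r^2\ge\gamma^2\ge2/\pi$, the probability that any of these inequalities fails is at most
\[
6\big(1+2e^{128r^2}\big)e^{-144r^2}\le18e^{-16r^2}\le e^{-r^2}.
\]
Assume from now on that all of them hold.

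\textbf{Step 3: The error bound.} Let $\err=\delta\vu$ with $\delta>0$ and $\vu\in\UU$, and choose $\vu_0\in\UU_0$ with $\ip{\vu}{\vu_0}\ge3/4$. Expand $\|\mA\vu-\mA\vu_0\|_2^2\ge0$, and test \eqref{eq:netpoint} against $\vu$ and $\vu_0$, both of which lie in $\UU$:
\begin{align*}
\tfrac1m\|\mA\vu\|_2^2&\ge\tfrac2m\ip{\mA\vu_0}{\mA\vu}-\tfrac1m\|\mA\vu_0\|_2^2\\
&\ge2\big(\tfrac34-\epsilon\big)-(1+\epsilon)\ge\tfrac14.
\end{align*}
Now \eqref{eq:basic} and \eqref{eq:noise} give $\delta^2/4\le\delta\kappa\epsilon$. Hence $\delta\le4\kappa\epsilon\le C_0\kappa r/\sqrt m$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:cone} and~\ref{thm:star}}\label{sec:deduce}

\begin{proof}
The Cauchy--Schwarz and Jensen inequalities give $\mu^2\le\E\bar y_1^2\le\psi^2\ln2$, so $|\mu|\le5\psi/6$. Whatever the sign of $\mu$, it follows that
\[
\kappa\le\psi+2|\mu|\le3\psi\le18(\psi+\mu).
\]
Take $C=4C_0^2$.

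For Theorem~\ref{thm:star}, let $\UU=(t^{-1}\KK)\cap\Sph^{d-1}$. Since $\err\in\KK$ and $\KK$ is star shaped, either $\|\err\|_2<t$ or $\err/\|\err\|_2\in\UU$. In particular, we may assume that $\UU$ is non-empty. By \eqref{eq:width},
\[
r:=\gamma(\UU)=\gamma(\KK\cap t\Sph^{d-1})/t\le2\omega_t(\KK)/t,
\]
so $\sqrt m\ge C_0r$. By Theorem~\ref{thm:main}, with probability at least $1-e^{-r^2}$,
\[
\|\err\|_2\le\max\Big\{t,\ \frac{36C_0(\psi+\mu)\,\omega_t(\KK)}{t\sqrt m}\Big\}.
\]

For Theorem~\ref{thm:cone}, let $\UU=\DD\cap\Sph^{d-1}$. Now either $\err=\vzero$ or $\err/\|\err\|_2\in\UU$. The same argument with $r=\gamma(\UU)\le2\omega_1(\DD)$ gives
\[
\|\err\|_2\le36C_0(\psi+\mu)\,\omega_1(\DD)/\sqrt m
\]
with probability at least $1-e^{-r^2}$.

As $\sigma\ge0$ and $p_s\ge0$, these two bounds imply the stated ones for every $s$ and every $c>0$.
\end{proof}

\section{Conclusion}

Both guarantees of \cite{SCL} follow from one back-projection estimate, applied to the noise and to each point of a coarse net. The argument also removes the parameter $s$ and gives exact recovery for linear measurements. It relies on the Gaussian distribution of $\mPhi$ only through Lemma~\ref{lem:back}, so that lemma is the one step to replace when treating other measurement ensembles.

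\appendices

\section{Proof of Lemma~\ref{lem:back}}

\subsection{An Auxiliary Tail Bound}

\begin{lemma}\label{lem:tail}
Let $\vzeta\in\R^k$ have independent centered coordinates with $\|\zeta_i\|_{\psi_2}\le2$, and let $\mQ\in\R^{d\times k}$ be a fixed matrix of operator norm at most $1$. For every $r\ge\gamma$,
\[
\Prob\{\|\mQ\vzeta\|_\UU>30r\}\le e^{-r^2}.
\]
\end{lemma}

\begin{proof}
Let $X=\zeta_i/2$ and $\tau\ge0$. Markov's inequality gives $\Prob\{|X|>\tau\}\le2e^{-\tau^2}$. Since $(\tau+x)^2/2\le\tau^2+x^2$,
\[
\Prob\{g>\tau\}\ge\frac{e^{-\tau^2}}{\sqrt{2\pi}}\int_0^\infty e^{-x^2}dx\ge\frac{e^{-\tau^2}}3.
\]
Hence $\Prob\{\pm X>\tau\}\le6\,\Prob\{\pm g>\tau\}$.

It follows that $\E\varphi(X)\le\E\varphi(6g)$ for every convex $\varphi:\R\to\R$. Indeed, both variables are centered, so we may subtract a supporting line at $0$ and assume that $\varphi\ge0=\varphi(0)$. Integrating the two tail bounds against $|\varphi'(\pm\tau)|\,d\tau$ then gives $\E\varphi(X)\le6\E\varphi(g)$, and $6\varphi(g)\le\varphi(6g)$ by convexity.

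The function $F(\vw)=\|\mQ\vw\|_\UU$ is convex and $1$-Lipschitz. Adding to $\mQ\vg$ an independent centered Gaussian vector with covariance $\mI_d-\mQ\mQ^T$ produces a standard one, so $\E F(\vg)\le\gamma$ by Jensen's inequality. In the convex function $e^{rF}$, replace the variables $\zeta_i/12$ by independent standard normal variables one at a time, and then use Fact~\ref{fact:conc}:
\[
\E e^{rF(\vzeta/12)}\le\E e^{rF(\vg)}\le e^{r\gamma+r^2/2}\le e^{3r^2/2}.
\]
If $F(\vzeta)>30r$, then $rF(\vzeta/12)>5r^2/2$. The claim follows from Markov's inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:back}}

\begin{proof}
\textbf{Step 1: Decomposition.} Let $\mP=\mI_n-\vx\vx^T$. Since $\mPhi=\vxi\vx^T+\mPhi\mP$,
\begin{equation}\label{eq:split}
\begin{split}
&\mA^T(\vzeta+\sqrt m\,\vb)-m(\nu\vx,\vb)\\
&\quad=(\ip{\vxi}{\vzeta}-m\nu)(\vx,\vzero)+(\mP\mPhi^T\vzeta,\vzero)\\
&\qquad+\sqrt m\,(\mPhi^T\vb,\vzero)+\sqrt m\,(\vzero,\vzeta).
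\end{split}
\end{equation}

\textbf{Step 2: The first term.} This is the usual Bernstein argument. The i.i.d.\ variables $W_i=\xi_i\zeta_i/4$ satisfy
\[
\E e^{|W_i|}\le\tfrac12\E\big(e^{\xi_i^2/4}+e^{\zeta_i^2/4}\big)\le2.
\]
For $|\lambda|\le1$ the exponential series gives $e^{\lambda w}\le1+\lambda w+\lambda^2(e^{|w|}-1)$, so $\E e^{\lambda W_i}\le e^{\lambda\nu/4+\lambda^2}$. Markov's inequality with $\lambda=\pm r/\sqrt m$ yields
\[
\Prob\{|\ip{\vxi}{\vzeta}-m\nu|>8r\sqrt m\}\le2e^{-r^2}.
\]
Note also that $\|(\vx,\vzero)\|_\UU\le1$.

\textbf{Step 3: The other three terms.} The matrix $\mPhi\mP$ and the vector $\vxi$ are jointly Gaussian and uncorrelated, and the $q_i$ are independent of $\mPhi$. So $\mPhi\mP$ is independent of $\vzeta$, and given $\vzeta$ the vector $\mP\mPhi^T\vzeta$ is distributed as $\|\vzeta\|_2\mP\vg$. Similarly, $\mPhi^T\vb$ is distributed as $\|\vb\|_2\vg$.

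Lemma~\ref{lem:tail} therefore applies to each of the last three terms of \eqref{eq:split}, conditionally on $\vzeta$ for the first of them. Outside an event of probability at most $3e^{-r^2}$, their seminorms are at most $30r\|\vzeta\|_2$, $30r\sqrt m$ and $30r\sqrt m$. Finally, $\E e^{\|\vzeta\|_2^2/4}\le2^m$, so
\[
\Prob\{\|\vzeta\|_2>3\sqrt m\}\le2^me^{-9m/4}\le e^{-m}\le e^{-r^2}.
\]
Altogether, with probability at least $1-6e^{-r^2}$, the seminorm of \eqref{eq:split} is at most $(8+90+30+30)r\sqrt m\le160r\sqrt m$. Divide by $m$.
\end{proof}

\end{document}
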